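# Polynomial Time Learning of Regular Languages of Bounded Irreversibility with Correction Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tîrnăucă and Knuutila proved that $k$-reversible languages are learnable in polynomial time from correction queries alone. We extend their theorem to every level of a hierarchy that starts with the $k$-reversible languages and exhausts the regular languages. If an automaton may have $r$ final states where $k$-reversibility allows one, and $d$ transitions that violate backward determinism, then $O(n^{r+d(r+d)})$ queries suffice, where $n$ is the index of the target and is unknown to the learner. For $d=0$ this number of queries is optimal up to a constant factor. For all $r$ and $d$, the exponent of the running time is optimal up to an absolute constant factor. On each individual $k$-reversible language, our algorithm asks at most twice as many queries as any other learner for that class, and outside one explicit family it asks the minimum possible number.

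**Key words:** Correction queries, $k$-reversible languages, irreversibility, polynomial algorithms, lower bounds.

## 1 Introduction

A learner who can only ask about individual sentences has to find a correct description of a language, and also has to recognize when it has found one. In Angluin's algorithm $L^*$ [3] the second task is left to the teacher, who answers equivalence queries (EQs) in addition to membership queries (MQs). With MQs alone, regular languages require exponentially many queries even when their index is known [1].

Becerra-Bonache, Dediu and Tîrnăucă [5] proposed the *correction query* (CQ), in which the teacher completes the learner's string to a member of the language. Learnability from CQs without time bounds was characterized in [16]. Tîrnăucă and Knuutila [15] showed that the $k$-reversible languages of [2] are learnable in polynomial time from CQs alone, with $O(nl^k)$ queries for index $n$ and a fixed alphabet of size $l$. They also exhibited, for each $k$, a language of three strings on which their algorithm fails.

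Later query algorithms for arbitrary regular languages, with corrections [12] or prefix queries [8], rely on EQs for exact identification. Larger classes modeled on the $k$-reversible languages have been studied for identification in the limit from positive data [10, 9], where the learner never has to stop. Irreversibility has also been measured in automata theory, by counting irreversible states [4], or by the number of input symbols needed to step backwards when several final states are allowed [11]. As far as we know, the theorem of [15] has not been extended to automata of these kinds.

We consider classes $\mathit{Rev}(k,r,d)$, where $r$ bounds the number of final states for each value of the last $k$ symbols read, and $d$ bounds the number of violations of backward determinism. The class $\mathit{Rev}(k,1,0)$ consists of the $k$-reversible languages, and every regular language belongs to some $\mathit{Rev}(k,r,d)$. Our main result is that each of these classes is learnable in polynomial time from CQs alone.

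The algorithm replaces EQs by tests, an idea familiar from conformance testing [17, 7] and black box checking [14]. The classical tests require a bound on the number of states, and grow exponentially with the number of states not yet discovered. Ours have polynomial size and need no such bound. Their correctness proof generalizes an idea of Braverman, Rao, Raz and Yehudayoff [6], who showed that the binary strings with fewer than $w$ ones form a hitting set for regular branching programs of width $w$. Here the role of the width is played by the number of states sharing a correction, and the argument has to accommodate cycles and irreversible transitions.

Section 2 fixes the notation. Section 3 presents and analyzes the algorithm, and Section 4 proves the lower bounds. Section 5 determines the query complexity of individual $k$-reversible languages. Section 6 compares CQs with MQs, and Section 7 lists the questions left open.

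## 2 Preliminaries

Let $\Sigma$ be an ordered alphabet of $l\ge2$ symbols, two of which are $0$ and $1$, and let $\lambda$ be the empty string. We write $u\prec v$ if $u$ is shorter than $v$, or has the same length and is lexicographically smaller. The word *least* always refers to this order. Note that $u\prec v$ implies $xuy\prec xvy$.

For $L\subseteq\Sigma^*$, put $\mathit{Tail}_L(u)=\{v\mid uv\in L\}$ and $\mathit{Pref}(L)=\{u\mid \mathit{Tail}_L(u)\neq\emptyset\}$. The *index* of $L$ is the number of distinct sets $\mathit{Tail}_L(u)$. Given $k\ge0$, we denote by $\mathit{suf}(u)$ the suffix of $u$ of length $\min(k,|u|)$. Thus $\mathit{suf}(ua)$ is determined by $\mathit{suf}(u)$ and $a$.

A deterministic finite automaton (DFA) $\mathcal A=(Q,\Sigma,\delta,q_0,F)$ may have a partial transition function. We abbreviate $\delta(q_0,u)$ to $\mathcal A(u)$, and write $\mathcal A(u)=\theta$ if it is undefined. A DFA is *trim* if every state lies on an accepting path.

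### 2.1 Query Learning

Let $L$ be the target language.

- An *MQ* for $u$ tells whether $u\in L$.
- A *CQ* for $u$ returns the least element $C_L(u)$ of $\mathit{Tail}_L(u)$. If this set is empty, the answer is $C_L(u)=\theta$.

We shall use the fact that $C_L(u)=ac$ with $a\in\Sigma$ implies $C_L(ua)=c$.

A *learner* for a class is a deterministic algorithm which, for every target in the class, halts after finitely many queries with a correct DFA. It uses CQs unless stated otherwise. As in [15], *MemQ* is the collection of classes learnable with MQs, and *PolCorQ* the collection of classes learnable with CQs in polynomial time. Time is measured against the index of the target.

## 3 Learning Languages of Bounded Irreversibility with CQs

The class *k-Rev* of $k$-reversible languages has the following description.

**Theorem 1 (Angluin [2]).** *A regular language $L$ is $k$-reversible exactly when $u_1vz,u_2vz\in L$ and $|v|=k$ imply $\mathit{Tail}_L(u_1v)=\mathit{Tail}_L(u_2v)$.*

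A *$k$-automaton* is a trim DFA in which all strings leading to a state $q$ have the same value of $\mathit{suf}$. This value is the *context* $\mathit{ctx}(q)$. The *type* of a transition $(p,a,q)$ is $(\mathit{ctx}(p),a,q)$. We attach two numbers to a $k$-automaton:

- its *multiplicity* is the largest number of final states with a common context;
- its *defect* is the number of its transitions minus the number of their distinct types.

Every trim DFA is a $0$-automaton. Its multiplicity is then its number of final states, and its defect is the number of transitions that must be deleted to make each symbol act injectively.

**Definition 1.** *For $k,d\ge0$ and $r\ge1$, the class $\mathit{Rev}(k,r,d)$ consists of the empty language and the languages accepted by $k$-automata of multiplicity at most $r$ and defect at most $d$.*

The automaton in this definition need not be minimal, and its size does not enter our bounds.

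A nonempty regular language $L$ of index $n$ has a *canonical $k$-automaton* $\mathcal U$, given by $\mathcal U(u)=(\mathit{suf}(u),\mathit{Tail}_L(u))$ for $u\in\mathit{Pref}(L)$. Let $m$ be its number of states, and put $N=lm$. There are fewer than $l^k$ strings of length less than $k$, so
$$N\le (n+1)\,l^{k+1}.$$
If $\mathcal T$ is any $k$-automaton for $L$, then $\mathcal T(u)$ determines $\mathcal U(u)$.

**Proposition 1.** *We have $\mathit{Rev}(k,1,0)=k\text{-}\mathit{Rev}$. For each $k$, the union of the classes $\mathit{Rev}(k,r,d)$ is the class of regular languages.*

*Proof.* The second statement follows from the existence of $\mathcal U$.

Let $L\neq\emptyset$ be $k$-reversible. Two states of $\mathcal U$ with the same context $v$ and intersecting tails are equal. For $|v|=k$ this is Theorem 1, and for $|v|<k$ only one string has context $v$. Hence $\mathcal U$ has multiplicity $1$ and defect $0$.

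Conversely, suppose that a $k$-automaton of multiplicity $1$ and defect $0$ accepts $u_1vz$ and $u_2vz$, with $|v|=k$. The two runs have equal contexts while reading $z$, so they end in the same state. A transition is determined by its type. Going backwards along $z$, we find that $u_1v$ and $u_2v$ lead to the same state. □

For the rest of this section, $L$ is accepted by a $k$-automaton $\mathcal T$ of multiplicity at most $r$ and defect at most $d$, with transition function $\delta$. We put
$$w=r+d,\qquad M=w+d(w-2),\qquad e=M+d=r+d(r+d).$$

The *signature* of $u\in\mathit{Pref}(L)$ is $\mathit{sig}(u)=(\mathit{suf}(u),C_L(u))$. It depends only on $\mathcal U(u)$, so the states of $\mathcal U$ and of $\mathcal T$ have signatures too. If $D$ is the set of states of $\mathcal T$ that have signature $\sigma$ and an outgoing $a$-transition, let $\mathit{loss}(\sigma,a)=|D|-|\delta(D,a)|$. For every $X\subseteq D$ we have $|\delta(D,a)|\le|\delta(X,a)|+|D\setminus X|$, that is,
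$$|\delta(X,a)|\ge |X|-\mathit{loss}(\sigma,a).\tag{1}$$

**Proposition 2.** *The sum of all the numbers $\mathit{loss}(\sigma,a)$ is at most $d$. Each signature belongs to at most $w$ states of $\mathcal T$, and hence to at most $w$ states of $\mathcal U$.*

*Proof.* The sum equals the number of transitions $(p,a,q)$ minus the number of distinct triples $(\mathit{sig}(p),a,q)$. There are at least as many such triples as types, which proves the first statement.

Let $X$ be the set of states with signature $(v,a_1\cdots a_j)$, and put $X_i=\delta(X,a_1\cdots a_i)$. All states in $X_i$ have signature
$$\sigma_i=(\mathit{suf}(va_1\cdots a_i),\ a_{i+1}\cdots a_j).$$
These signatures are pairwise distinct, so (1) and the first statement give $|X_j|\ge|X|-d$. The states in $X_j$ are final and have a common context. Therefore $|X|\le r+d$. □

### 3.1 The Algorithm

The algorithm knows $k$, $r$ and $d$. For each signature $\sigma$ it keeps a set $E_\sigma$ of strings, initially empty. If $u\in\mathit{Pref}(L)$ has signature $\sigma$, define
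$$\mathit{row}(u)=\bigl(\sigma,\ (C_L(uz))_{z\in E_\sigma}\bigr).$$
For $u\notin\mathit{Pref}(L)$ put $\mathit{row}(u)=\theta$. The row of $u$ depends only on $\mathcal U(u)$. Answers are stored, so no query is asked twice.

A hypothesis $\mathcal H$ is built as in $L^*$. Start with $S=\{\lambda\}$. As long as some $s\in S$ and $a\in\Sigma$ satisfy $\mathit{row}(sa)\notin\mathit{row}(S)\cup\{\theta\}$, add $sa$ to $S$. This process stops with $|S|\le m$. The states of $\mathcal H$ are the rows of the strings in $S$. The initial state is $\mathit{row}(\lambda)$, and $\mathit{row}(s)$ is final if $C_L(s)=\lambda$. For $s\in S$, the $a$-transition from $\mathit{row}(s)$ leads to $\mathit{row}(sa)$, and is undefined if that row is $\theta$.

A string $x$ is *correct* if $\mathcal H(x)=\mathit{row}(x)$, and is a *counterexample* otherwise. The empty string is correct. If all strings are correct, then $\mathcal H$ accepts $L$.

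We now describe where to look for counterexamples. Let $\mathcal A$ be $\mathcal H$ or $\mathcal U$; in both cases the states carry signatures. Let $K$ be a set of at most $d$ pairs $(\sigma,a)$, where $a\in\Sigma$ and $\sigma$ occurs in $\mathcal A$.

- A pair $(q,a)$ of a state and a symbol is *marked* if $(\mathit{sig}(q),a)\in K$.
- A string is *$K$-free at $q$* if it labels a path from $q$ that uses no marked pair.
- A *connector at $q$* is a string that is the least $K$-free string leading from $q$ to some state $q'$. In particular, $\lambda$ is a connector.
- A *block at $q$* is a string $pa$, where $p$ is a connector from $q$ to some $q'$ and $a\in\Sigma$. The block is *marked* if $(q',a)$ is. The $a$-transition from $q'$ need not be defined.

**Definition 2.** *A nonempty string is a* test *of $\mathcal A$ if, for some such $K$, it can be written as $B_1\cdots B_t$, where each $B_i$ is a block at the state $\mathcal A(B_1\cdots B_{i-1})$, at most $dw$ blocks are marked, and at most $M$ blocks are unmarked.*

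**Algorithm 1.** Learning $\mathit{Rev}(k,r,d)$ with CQs

```
 1: if C_L(λ) = θ then output a DFA for the empty language and halt
 2: let all sets E_σ be empty
 3: loop
 4:    build S and H
 5:    examine the tests of H in increasing order, computing their rows,
       until a counterexample x is found
 6:    if none is found then output the minimal DFA equivalent to H and halt
 7:    write x = ua with a ∈ Σ, and take s ∈ S with row(s) = row(u)
 8:    if C_L(ua) ≠ C_L(sa) then z := λ
 9:    else choose z ∈ E_sig(ua) with C_L(uaz) ≠ C_L(saz)
10:    add az to E_sig(u)
11: end loop
```

### 3.2 Correctness and Termination

The following lemma allows the learner to stop without an EQ.

**Lemma 1.** *If a counterexample exists, then the least counterexample is a test of $\mathcal H$.*

*Proof.* Let $x=ua$, with $a\in\Sigma$, be the least counterexample. Then $u$ is correct. Moreover $u\in\mathit{Pref}(L)$, since otherwise $\mathcal H(x)=\theta=\mathit{row}(x)$. Let $K$ consist of the pairs $(\sigma,b)$ such that $\sigma$ occurs in $\mathcal H$ and $\mathit{loss}(\sigma,b)>0$. By Proposition 2, $|K|\le d$.

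*Every prefix $y$ of $u$ is the least string leading to $\mathcal T(y)$.* Indeed, suppose that $y'\prec y$ and $\mathcal T(y')=\mathcal T(y)$. Both strings are correct and have the same row, so $\mathcal H(y')=\mathcal H(y)$. Replacing the prefix $y$ of $x$ by $y'$ then gives a smaller counterexample. In particular, distinct prefixes of $u$ lead to distinct states of $\mathcal T$.

For a prefix $y$ of $u$, put
$$X(y)=\{\mathcal T(y')\mid y'\prec y,\ \mathcal H(y')=\mathcal H(y)\},\qquad \rho(y)=|X(y)|.$$
The strings $y'$ occurring here are correct, so they belong to $\mathit{Pref}(L)$ and have the signature of $y$. Since $\mathcal T(y)\notin X(y)$, Proposition 2 gives $\rho(y)\le w-1$. Also $\rho(\lambda)=0$. We establish two facts about $\rho$.

1) *The decreases of $\rho$, as $u$ is read symbol by symbol, add up to at most $d(w-2)$.*

Let $yb$ be a prefix of $u$. If $y'\prec y$ and $\mathcal H(y')=\mathcal H(y)$, then $y'b\prec yb$ and $\mathcal H(y'b)=\mathcal H(yb)$. Thus every state of $X(y)$ has a $b$-transition, and $\delta(X(y),b)\subseteq X(yb)$. By (1),
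$$\rho(yb)\ge\rho(y)-\mathit{loss}(\mathit{sig}(y),b).$$
If $X(y)$ is nonempty, so is $X(yb)$. Hence a decrease requires $\rho(y)\ge2$.

For $d=0$ there are no decreases, so assume $d\ge1$, whence $w\ge2$. Order the states of $\mathcal T$ with a given signature $\sigma$ by the least strings leading to them. If $\mathit{sig}(y)=\sigma$, all states of $X(y)$ precede $\mathcal T(y)$. So $\rho(y)\ge2$ implies that $\mathcal T(y)$ is not one of the first two states, and at most $w-2$ prefixes with signature $\sigma$ have this property. Each pair $(\sigma,b)$ therefore causes a total decrease of at most $(w-2)\,\mathit{loss}(\sigma,b)$. Summing over the pairs proves the fact.

2) *If $yp$ is a prefix of $u$, and $p$ is $K$-free at $\mathcal H(y)$ but is not a connector there, then $\rho(yp)\ge\rho(y)+1$.*

Let $p'\prec p$ be the connector from $\mathcal H(y)$ to $\mathcal H(yp)$. For every $y'\preceq y$ with $\mathcal H(y')=\mathcal H(y)$, we have $y'p'\prec yp$ and $\mathcal H(y'p')=\mathcal H(yp)$. Hence $p'$ can be read from every state of $Y=X(y)\cup\{\mathcal T(y)\}$, and $\delta(Y,p')\subseteq X(yp)$.

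All prefixes of these strings $y'p'$ are correct. So, for each prefix $p''b$ of $p'$, all states of $\delta(Y,p'')$ have the signature $\sigma$ of $\mathcal H(yp'')$. As $p'$ is $K$-free, $\mathit{loss}(\sigma,b)=0$. Repeated use of (1) gives $|\delta(Y,p')|=|Y|=\rho(y)+1$, which proves the fact.

Now factor $x$ greedily. When a prefix $y$ of $u$ has been factored, take the longest connector $p$ at $\mathcal H(y)$ such that $yp$ is a prefix of $u$. The next block is $p$ followed by the next symbol of $x$.

By the choice of $p$, an unmarked block other than the last block is $K$-free but not a connector. By 2), it increases $\rho$. By 1) and $\rho(u)\le w-1$, there are at most $w-1+d(w-2)=M-1$ such blocks. So at most $M$ blocks are unmarked.

Finally, at most $w$ prefixes of $u$ have any given signature. Each element of $K$ thus accounts for at most $w$ marked blocks, and there are at most $dw$ of them. □

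**Lemma 2.** *Algorithm 1 halts after at most $m$ iterations and outputs the minimal DFA of $L$. Throughout the run, $|E_\sigma|\le w-1$ for every $\sigma$.*

*Proof.* By Lemma 1, line 5 finds the least counterexample whenever one exists. Thus the output is correct if the algorithm halts.

Suppose that $x=ua$ is found. As in Lemma 1, $\mathit{row}(u)=\mathcal H(u)\ne\theta$, so the string $s$ in line 7 exists. We have
$$\mathit{row}(sa)=\mathcal H(ua)\ne\mathit{row}(ua)\qquad\text{and}\qquad \mathit{suf}(sa)=\mathit{suf}(ua).$$
If $C_L(sa)=C_L(ua)$, this value is not $\theta$, because the rows differ. Then $sa$ and $ua$ have the same signature, and the string $z$ in line 9 exists. In either case, line 10 separates the rows of $u$ and $s$, and rows that were different remain different.

Each addition to $E_\sigma$ thus increases the number of distinct rows with signature $\sigma$, counted over all strings of $\mathit{Pref}(L)$. This number starts at $1$ and is at most $w$ by Proposition 2. The total over all signatures is at most $m$. Both bounds follow. □

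### 3.3 Time Analysis and Query Complexity

In this subsection, constants hidden by $O$ depend only on $r$ and $d$.

Let $\mathcal A$ be $\mathcal U$ or any hypothesis. It has at most $m$ states, and at most $w$ with each signature. There are at most $(N+1)^d$ choices of $K$. Given $K$ and the state at which it starts, a block is determined by its last pair $(q',a)$. This leaves at most $N$ choices for an unmarked block and at most $dw$ for a marked one. Hence $\mathcal A$ has $O(N^{d+M})=O(N^e)$ tests.

Multiplying by the number of iterations would cost another factor $m$. Examining the tests in increasing order avoids this.

**Lemma 3.** *Every string examined in line 5, in any iteration, is a test of $\mathcal U$.*

*Proof.* Let $x$ be examined. By Lemma 1, all strings smaller than $x$ are correct. Take a set $K$ and a factorization showing that $x$ is a test of $\mathcal H$. The signatures in $K$ also occur in $\mathcal U$.

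Let $pa$ be one of the blocks, and let $y$ be the part of $x$ before it. The prefixes of $yp$ are correct, so they have the same signatures in $\mathcal H$ and in $\mathcal U$. Thus $p$ is $K$-free at $\mathcal U(y)$, and $(\mathcal U(yp),a)$ is marked exactly when $(\mathcal H(yp),a)$ is.

Suppose that some $p'\prec p$ is $K$-free at $\mathcal U(y)$ and satisfies $\mathcal U(yp')=\mathcal U(yp)$. The prefixes of $yp'$ are correct too. So $p'$ is $K$-free at $\mathcal H(y)$, and
$$\mathcal H(yp')=\mathit{row}(yp')=\mathit{row}(yp)=\mathcal H(yp).$$
This is impossible, since $p$ is a connector at $\mathcal H(y)$. Hence $p$ is a connector at $\mathcal U(y)$, and the same factorization works in $\mathcal U$. □

**Theorem 2.** *Algorithm 1 learns $\mathit{Rev}(k,r,d)$. On a nonempty target of index $n$ it asks $O(N^e)$ CQs and runs in time $O(N^{e+c})$, where $c$ is an absolute constant,*
$$e=r+d(r+d)\qquad\text{and}\qquad N\le(n+1)l^{k+1}.$$

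*Proof.* Correctness is Lemma 2. The sets $E_\sigma$ only grow, and have at most $w-1$ elements. So all computations of the row of a given string cost at most $w$ queries over the whole run.

By Lemma 3, line 5 involves $O(N^e)$ distinct strings altogether. Line 4 involves at most $N+1$ strings per iteration. If $w=1$, there is only one iteration. If $w\ge2$, then $e\ge2$ and $m(N+1)=O(N^e)$. This proves the bound on queries.

For each $K$, the connectors are found by breadth-first search from every state. All tests, queries and answers have length $O(m)$. Each of the at most $m$ iterations generates, sorts and examines $O(N^e)$ such strings. Together with the final minimization, this gives the time bound. □

## 4 Lower Bounds

Our lower bounds use the usual adversary argument (compare [1, 16]) in the following form.

**Lemma 4.** *Let $L'\subsetneq L$ belong to a class. On the target $L$, every learner for that class asks about some $u\in\mathit{Pref}(L)$ such that $uC_L(u)\notin L'$.*

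*Proof.* Otherwise every answer received for $L$ is also the answer for $L'$, and the learner gives the same output on both targets. □

It is convenient to work over a large alphabet and then encode it. For $\mu\ge\max(k,1)$, regard $\Gamma=\{0,1\}^\mu$ as an alphabet of $s=2^\mu$ symbols. Define an injective morphism $h:\Gamma^*\to\Sigma^*$ by $h(\gamma)=\gamma\,0\,\gamma^R$, where $\gamma^R$ is the reversal of $\gamma$.

**Lemma 5.** *Let $\mathcal B$ be a $0$-automaton over $\Gamma$ with at most $t$ states, at most $r$ final states and defect at most $d$. Then $h(L(\mathcal B))$ belongs to $\mathit{Rev}(k,r,d)$ and has index at most $4ts$.*

*Proof.* For each state $p$ and each binary string $y$ with $|y|\le\mu$, create states $(p,y)^+$ and $(p,y)^-$. Identify both $(p,\lambda)^+$ and $(p,\lambda)^-$ with $p$. For $b\in\{0,1\}$ and $|y|<\mu$, add the transitions
$$(p,y)^+\xrightarrow{\,b\,}(p,yb)^+,\qquad (p,yb)^-\xrightarrow{\,b\,}(p,y)^-.$$
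For each transition $(p,\gamma,q)$ of $\mathcal B$, add a *middle* transition $(p,\gamma)^+\xrightarrow{\,0\,}(q,\gamma)^-$. Keep the initial and final states. This DFA accepts $h(L(\mathcal B))$ and has fewer than $4ts$ states.

Record $\mathit{suf}$ in the states and trim the result. We obtain a $k$-automaton of multiplicity at most $r$. Two distinct transitions of the same type must be copies of middle transitions, arising from transitions of $\mathcal B$ with the same symbol and target. Since $\mu\ge k$, each middle transition has at most one copy. So the defect is at most $d$. □

The second part of the next theorem uses a combination lock in the sense of Moore [13], arranged so that all its stages share the same few irreversible transitions.

**Theorem 3.** *Fix $\Sigma$, $k$, $r$ and $d$. In the worst case over targets of index at most $n$, and even if $n$ is given, every learner for $\mathit{Rev}(k,r,d)$*

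1) *asks $\Omega(n^r)$ CQs;*
2) *asks CQs of total length $\Omega(n^{d(r+d)/4})$, if $d\ge1$.*

*In particular, its running time is $\Omega(n^{e/5})$.*

*Proof.* The automata over $\Gamma$ constructed below have at most $t$ states, where $t$ depends only on $r$ and $d$. We trim them when necessary, which does not increase the defect. For large $n$, choose the largest $\mu$ with $4ts\le n$. Then $s=\Omega(n)$, and by Lemma 5 all the encoded languages have index at most $n$.

1) The language $\Gamma^r$ has an automaton with one final state and defect $0$. For $z=z_1\cdots z_r\in\Gamma^r$, take the states $(i,j)$ with $0\le j\le i\le r$ and $j<r$, with initial state $(0,0)$. For $i<r$, every symbol leads from $(i,j)$ to $(i+1,j)$, with one exception: $z_{i+1}$ leads from $(i,i)$ to $(i+1,i+1)$, and is undefined there if $i+1=r$. The $r$ states $(r,j)$ are final.

This automaton has defect $0$ and accepts $\Gamma^r\setminus\{z\}$. By Lemma 4, on the target $L=h(\Gamma^r)$ each of the $s^r$ strings $h(z)$ must occur as $uC_L(u)$ for some query $u$. So at least $s^r$ queries are asked.

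2) Put $\alpha=r+\lfloor d/2\rfloor$ and $\beta=\lceil d/2\rceil$. Then $\alpha\beta\ge d(r+d)/4$. Choose distinct symbols $c_0,\dots,c_{\alpha-1},\#,\diamond$ in $\Gamma$. A *round of kind $i$ with content $x$* is a string $c_i\,x\,c_i\,\#$ with $x\in\Gamma^\beta$.

Let $P$ be the set of all sequences of rounds followed by $\diamond$. It is accepted by an automaton with one final state and defect $0$: the initial state branches on $c_i$, and the branches join on the distinct symbols $c_i$ before returning on $\#$.

A *key* is a tuple $z=(z_0,\dots,z_{\alpha-1})\in(\Gamma^\beta)^\alpha$. Let $\tau_i$ exchange $i$ and $i+1$ and fix everything else. While a string of $P$ is read, maintain a counter $j$, initially $0$. A round of kind $i$ with content $x$ resets the counter to $0$ if $j=i$ and $x\ne z_i$. Otherwise it replaces $j$ by $\tau_i(j)$. Let $P_z$ consist of the strings of $P$ on which the counter never reaches $\alpha$. Rounds of kinds $0,\dots,\alpha-1$ with contents $z_0,\dots,z_{\alpha-1}$ do bring it to $\alpha$, so $P_z\subsetneq P$.

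An automaton for $P_z$ has initial state $q_0$, final states $f_0,\dots,f_{r-1}$, and the transitions below. Here $0\le i,j<\alpha$ and $1\le p\le\beta$. In a state $(i,p',v)$, the component $v$ ranges over $\{0,\dots,\alpha-1\}\cup\{\bot_1,\dots,\bot_{p'}\}$.

- From $q_j$, the symbol $c_i$ leads to $(i,0,j)$, and $\diamond$ leads to $f_{\min(j,r-1)}$.
- From $(i,p-1,v)$, a symbol $\gamma$ leads to $(i,p,\bot_p)$ if $v=i$ and $\gamma$ is not the $p$th symbol of $z_i$. Otherwise it leads to $(i,p,v)$.
- From $(i,\beta,v)$, the symbol $c_i$ leads to a state $[\tau_i(v)]$. This transition is omitted if $\tau_i(v)=\alpha$.
- The symbol $\#$ leads from $[j]$ to $q_j$, and from $[\bot_p]$ to $q_0$.

Distinct transitions with the same symbol and target occur only at $q_0$ and at $f_{r-1}$. The defect is therefore at most $\beta+(\alpha-r)=d$.

We claim that a string of $P$ with $\nu$ rounds lies outside $P_z$ for at most $\nu$ keys $z$. Fix the round after which the counter first equals $\alpha$. If the counter has a nonzero value $j$ after a round of kind $i$, its previous value was $\tau_i(j)$. So the string determines, independently of the key, all counter values from this round back to the last preceding zero. In that interval the counter changes by at most one per round, and hence passes from $i$ to $i+1$ for every $i<\alpha$. The content of a round in which this happens is $z_i$. Thus the fixed round determines the key, and the claim follows.

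Now let $L=h(P)$ and $u\in\mathit{Pref}(L)$, and write $uC_L(u)=h(y)$. If $y$ has any rounds, the encoding of the last one starts within $u$, since otherwise deleting it would give a shorter correction. So $y$ has at most $|u|$ rounds, and $uC_L(u)\notin h(P_z)$ for at most $|u|$ keys. By Lemma 4, each of the $s^{\alpha\beta}$ keys must be accounted for by some query. The total length of the queries is therefore at least $s^{\alpha\beta}$.

The last statement follows from $\max\{r,\ d(r+d)/4\}\ge e/5$. □

**Corollary 1.** *For fixed $\Sigma$, $k$ and $r$, the number of CQs needed to learn $\mathit{Rev}(k,r,0)$ is $\Theta(n^r)$.*

## 5 The Query Complexity of *k*-Reversible Languages

For the class treated in [15], we can compare learners on each target separately. Let $L\neq\emptyset$ be $k$-reversible, and let $\mathcal U$ have $m$ states, of which $f$ are final. Put
$$\kappa(L)=(l-1)m+f+1.$$
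A state of $\mathcal U$ is *full* if its context has length $k$. A *gap* is a pair $(p,a)$ such that $p$ has no $a$-transition. We call $L$ *exceptional* if $\mathcal U$ has both full states and gaps, but no gap at a full state. Finite languages and languages with $\mathit{Pref}(L)=\Sigma^*$ are not exceptional, and for $k=0$ no language is.

**Theorem 4.** *There is a learner for k-Rev that asks exactly $\kappa(L)$ CQs on every nonempty target $L$, and runs in time polynomial in $\kappa(L)$. Every learner for k-Rev asks at least $\kappa(L)$ CQs on $L$ if $L$ is not exceptional, and at least $\kappa(L)/2$ if it is.*

*Proof.* Run Algorithm 1 with $r=1$ and $d=0$. By Lemma 2 the first hypothesis has no counterexample, so line 5 can be omitted. By Proposition 2 the states of $\mathcal U$ have distinct signatures, so $|S|=m$. The learner needs the corrections of $\lambda$ and of the $lm$ strings in $S\Sigma$. For each of the $m-f$ strings $s\in S\setminus L$, it skips the query $sa$ in which $a$ is the first symbol of $C_L(s)$, since that answer is known. This leaves $\kappa(L)$ queries. The time bound follows from $N\le2\kappa(L)$.

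Now run an arbitrary learner on $L$, and let $g$ be the number of gaps. We count two kinds of queries.

1) *At least $\kappa(L)-g$ queries belong to $\mathit{Pref}(L)$.*

Add to the graph of $\mathcal U$ a return edge from each final state to the initial state. The resulting graph is strongly connected, with $m$ vertices and $lm-g+f$ edges. Each $x\in L$ gives a closed walk ending with a return edge. Let $\chi(x)$ be the vector of its edge counts modulo $2$.

The span of these vectors contains every directed cycle. Indeed, insert the cycle into the walk of a string of $L$ that visits one of its vertices, and cut the result after each return edge into walks of strings of $L$. An ear decomposition provides $(lm-g+f)-m+1=\kappa(L)-g$ linearly independent directed cycles, one for each ear. So the span has at least this dimension.

Suppose that fewer queries $u$ belong to $\mathit{Pref}(L)$. Then some linear functional $\varphi$ over $\mathbb F_2$ vanishes on all the vectors $\chi(uC_L(u))$, but not on all of $\chi(L)$. The regular language
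$$L'=\{x\in L\mid\varphi(\chi(x))=0\}$$
is a proper subset of $L$ containing all the strings $uC_L(u)$.

Regard $\varphi$ as a weighting of the edges. If $u_1vz,u_2vz\in L'$ and $|v|=k$, then $\mathcal U(u_1v)=\mathcal U(u_2v)$ by Theorem 1. The two walks have weight zero and coincide from this state on, so the paths of $u_1v$ and $u_2v$ have equal weights. Hence $\mathit{Tail}_{L'}(u_1v)=\mathit{Tail}_{L'}(u_2v)$. Thus $L'$ is $k$-reversible, contradicting Lemma 4.

2) *If $L$ is not exceptional, at least $g$ queries lie outside $\mathit{Pref}(L)$.*

The run of such a query in $\mathcal U$ stops at exactly one gap. Suppose that no query stops at the gap $(p,a)$. We attach a new path at $p$.

- If there are no full states, attach a path labeled $a^{m+k}$ through new states, and make its last state final.
- Otherwise some full state has a gap. Let $m'$ be the number of full states. There are $lm'$ triples $(v,b,q)$ with $|v|=k$ and $\mathit{ctx}(q)=\mathit{suf}(vb)$, but fewer than $lm'$ transitions leave full states. So one such triple is not the type of any transition. Attach a path from $p$ to $q$ labeled $a^mvb$, with new nonfinal inner states.

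In both cases we obtain a $k$-automaton of multiplicity $1$ and defect $0$ that accepts a proper superset of $L$. The corrections of strings in $\mathit{Pref}(L)$ are unchanged, because they have length less than $m$, while every new completion traverses the whole new path. The other queries still stop at their gaps. The learner thus receives the same answers for two different $k$-reversible languages, a contradiction.

Together, 1) and 2) settle the case in which $L$ is not exceptional.

If $L$ is exceptional, every string can be read from a full state, so the number $m'$ of full states is at least $l^k$. The gaps correspond to a prefix-free set of strings of length at most $k$. Hence $g\le l^k\le(l-1)m'$. The remaining $m-m'$ states form a tree, so $g\le(l-1)(m-m')+1$. Adding these inequalities gives $2g\le\kappa(L)$, and 1) completes the proof. □

The algorithm of [15] begins by asking about all strings of length at most $k+1$, whatever the target. In contrast, $\kappa(\{x\})=(l-1)(|x|+1)+2$ for every $k$. The saving on individual targets can therefore be exponential in $k$.

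## 6 Learning with CQs versus Learning with MQs

Theorem 3 of [15] places *k-Rev* in $\mathit{PolCorQ}\setminus\mathit{MemQ}$. It is the case $r=1$, $d=0$ of the following result.

**Theorem 5.** *For all $k,d\ge0$ and $r\ge1$, the class $\mathit{Rev}(k,r,d)$ belongs to $\mathit{PolCorQ}\setminus\mathit{MemQ}$.*

*Proof.* Membership in *PolCorQ* follows from Theorem 2. The class contains the empty language and all singletons. A learner using MQs that halts on the empty target receives the same answers on $\{x\}$, for any string $x$ it has not asked about. □

Already $\mathit{Rev}(0,2,0)$, which is learned with $O(n^2)$ CQs, cannot be handled by increasing $k$ in [15]. For every $k$ it contains the language $\{01^k0,\ 01^k1,\ 1^{k+1}0\}$, on which the algorithm of [15] with parameter $k$ fails [15, Lemma 2]. A suitable automaton is the prefix tree of this language with the leaves of the first two strings identified.

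The same class contains $\{0^i\mid 3\nmid i\}$, accepted by a cycle of three states. This language is not $k$-reversible for any $k$: in Theorem 1, take $u_1=\lambda$, $u_2=0$, $v=0^k$ and $z=0^i$ with $k+i\equiv1\pmod 3$.

Neither of the bounds $r$ and $d$ can be removed, even if time is unrestricted. The language $0^*1$ is $k$-reversible, and by Lemma 4 no learnable class contains it together with all its finite subsets. The prefix tree of a nonempty finite subset is a $k$-automaton of defect $0$. Identifying its leaves of equal context gives a $k$-automaton of multiplicity $1$. Hence neither $\bigcup_r\mathit{Rev}(k,r,0)$ nor $\bigcup_d\mathit{Rev}(k,1,d)$ is learnable with CQs.

## 7 Concluding Remarks

Polynomial time learning from corrections survives any bounded departure from $k$-reversibility. The table summarizes the bounds for a fixed alphabet and fixed parameters, with $e=r+d(r+d)$.

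| Class | Upper bound | Lower bound |
|---|---|---|
| *k-Rev*, each nonempty target $L$ | $\kappa(L)$ CQs | $\kappa(L)$ CQs, or $\kappa(L)/2$ if $L$ is exceptional |
| $\mathit{Rev}(k,r,0)$ | $O(n^r)$ CQs | $\Omega(n^r)$ CQs |
| $\mathit{Rev}(k,r,d)$ | $O(n^e)$ CQs, time $n^{e+O(1)}$ | $\Omega(n^r)$ CQs, time $\Omega(n^{e/5})$ |

Two questions remain open for $d>0$. The first is the exact exponent of the running time. The second is whether very long queries can reduce the number of CQs substantially below $n^e$, since the second part of Theorem 3 bounds only their total length.
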